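# Quantize and Vote: When Private Aggregation and Data Generation Are Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training usually needs more data as the dimension grows. Teacher ensembles such as DataLens counter this by compressing every gradient to a sparse vote. We ask exactly when the dependence on dimension can be removed, and whether compression is the reason.

We study $(\varepsilon,\delta)$-private learning, with polynomially small $\delta$, of a convex class of distributions on a finite domain against an arbitrary class of bounded real-valued discriminators. This includes synthetic data generation and mean estimation over any finite set of gradients. We prove that a family of such problems has bounded private sample complexity at every accuracy if and only if two other quantities are bounded at every accuracy. One is the non-private sample complexity. The other measures how close two models must be for a shared random quantizer to round them to the same point. Hence, ignoring running time, one protocol is dimension-free whenever any private algorithm is: each teacher learns non-privately, quantizes, and casts a single vote.

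The equivalence loses a tower function, and we show that this loss is necessary. We also give gradient sets that are dimension-free without being sparse in any orthonormal basis. Finally, no parameter witnessed by subsets of bounded size characterizes dimension-free Euclidean aggregation.

## 1 Introduction

Private training repeatedly averages high-dimensional vectors. For arbitrary unit vectors in $\mathbb R^d$, one private average of constant accuracy needs $\tilde\Omega(\sqrt d)$ records [3]. DataLens [1] addresses this obstacle within the PATE framework [2]. Its teacher discriminators keep the top $k$ coordinates of their gradients, quantize them to signs, and vote. The sensitivity of the tally then depends on $k$ rather than $d$.

Behind this design lies a general question. *For which sets of gradients, and against which discriminators, can the cost of privacy be independent of the dimension?* A second question follows. *Whenever this is possible, can it be done by compressing and voting?*

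Existing characterizations do not answer them. Under concentrated differential privacy, packing numbers govern mean estimation [8]. Under approximate privacy they do not, since the $d$ standard basis vectors form a large packing whose mean is easy to release. For Boolean discriminators, private generation is equivalent to online learnability [9, 10, 11]. For real-valued ones it is not, since linear discriminators on the unit ball have dimension-free regret and still require $\tilde\Omega(\sqrt d)$ records.

We answer both questions using the *agreement number* $A(\alpha)$. It is the least $A$ for which a random quantizer of distortion $\alpha$ usually gives the same output on models at distance $\alpha/A$. A small agreement number yields privacy by a familiar voting argument.

The difficulty is the converse. Privacy constrains an algorithm on datasets that share almost all their records. Two distributions can look alike to every discriminator and still have disjoint supports, so privacy appears to say nothing about them. We bridge this gap with a random walk on models.

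**Technical Contributions.** Throughout, the record domain is finite, the class of distributions is convex, and only sample complexity is measured.

- We characterize dimension-free private learning (Corollary 1). A private learner with $n$ records and error $\alpha$ forces $\log^* A(6\alpha)=O(n)$. Conversely, $O(\log(1/\delta)/\varepsilon)$ non-private teachers of accuracy $\alpha/(4A(\alpha))$ give private error $2\alpha$.
- We show that the iterated logarithm is essentially optimal, already for Euclidean mean estimation at fixed accuracy (Theorem 3).
- We show that sparsity in an orthonormal basis is not necessary for dimension-free aggregation (Theorem 3).
- We rule out local characterizations (Theorem 4, Corollary 2). A gradient set can be almost as hard as any set of its cardinality, while all its subsets up to a very large size need only $\mathrm{poly}(1/\alpha)$ records.

## 2 Preliminaries

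The letters $c,C$ denote positive absolute constants. We take $\log^*$ to be at least 1.

### 2.1 Differential Privacy

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ by replacing one record. We assume $\varepsilon\le1$ and use four known results.

**Fact 1 (Histograms [6]).** Given votes from any finite set, all counts can be released under $(\varepsilon,\delta)$-DP with additive error always at most $C\log(2/\delta)/\varepsilon$. Truncated Laplace noise achieves this.

**Fact 2 (Sampling [4]).** Run an $(\varepsilon,\delta)$-DP algorithm on $n$ rows drawn with replacement from $n'\ge2n$ rows. The result is $(\varepsilon',\,4e^{\varepsilon'}\delta n/n')$-DP, where $\varepsilon'=6\varepsilon n/n'$.

**Fact 3 (Interior points [4]).** Suppose a $(1/5,\,1/(50n^2))$-DP algorithm, on every input $s\in[R]^n$, returns a point of $[\min s,\max s]$ with probability at least $3/4$. Then $n\ge c\log^*R$.

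**Fact 4 (Thresholds [4, 5]).** For a distribution on $\{0,\dots,R\}$, an $(\varepsilon,\delta)$-DP algorithm can release a distribution function with uniform error $\beta$, with probability $0.99$, from $\tilde O(\log^*R)\cdot\mathrm{poly}(1/\beta,1/\varepsilon,\log(1/\delta))$ samples.

### 2.2 Data Generative Models

A *problem* consists of a finite domain $Z$, a convex class $\mathcal P$ of distributions on $Z$, and a class $\mathcal F$ of discriminators $f:Z\to[-1,1]$. Error is measured by the pseudometric
$$\rho(P,Q)=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|.$$
A learner receives i.i.d. records from an unknown $P\in\mathcal P$. It has *error $\alpha$* if, for every such $P$, it outputs a distribution within $\alpha$ of $P$ with probability at least $0.9$. Synthetic data are samples from this output.

### 2.3 Gradient Aggregation and Compression

Let $K$ be a finite subset of a Euclidean unit ball, viewed as the set of possible gradients. *Aggregation over $K$* is the problem with $Z=K$, all distributions allowed, and $\mathcal F=\{\langle u,\cdot\rangle:\|u\|\le1\}$. Here $\rho$ is the Euclidean distance between means. A learner may output any vector, because projecting onto the convex hull of $K$ does not increase its error.

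**Definition 1 (Agreement number).** $A(\alpha)$ is the least integer $A\ge1$ such that every finite $X\subseteq\mathcal P$ has a random partition with two properties:

1. every cell has diameter at most $\alpha$;
2. any two points at distance at most $\alpha/A$ share a cell with probability at least $0.99$.

Replacing a point by a representative of its cell is a quantizer with shared randomness. The definition involves neither samples nor privacy.

## 3 Threat Model & Method Overview

### 3.1 Threat Model and Goal

The teachers and the aggregator are trusted. The adversary sees the released model and the shared quantizer. Privacy must hold for all datasets, while accuracy is required on i.i.d. data.

Let $m(\alpha)$ be the least sample size of a learner with error $\alpha$. Let $n(\alpha)$ be the least $n$ for which such a learner can be $(1,(100n)^{-2})$-DP. Both are taken to be at least 1, and both are finite for any single problem.

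A family of problems is **dimension-free** if, for every $\alpha>0$, $n(\alpha)$ is bounded over the family. Our goal is to characterize these families.

### 3.2 Method Overview

For sufficiency, accurate teachers land close together, so a shared quantizer makes most of them agree exactly.

For necessity, suppose no good quantizer exists. Duality then gives a reversible random walk on models, with very short steps, for which every set of small diameter has a large boundary. We place a dataset of integers along a trajectory of this walk and run the private learner.

The learner's output determines a potential that tends to fall wherever the trajectory is fresh randomness. The trajectory is fresh before the smallest integer and after the largest one. The maximum of the potential is therefore an interior point, contradicting Fact 3.

## 4 QuantVote: A Universal Dimension-Free Learner

### 4.1 QuantVote Training

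**Algorithm 1 (QuantVote).** Set $\eta=\alpha/(4A(\alpha))$ and $N=\lceil C\log(2/\delta)/\varepsilon\rceil$. Fix a finite $\eta$-net $X$ of $\mathcal P$.

1. **Train teachers.** Split the records into $N$ shards of size $m(\eta)$. Run a non-private learner of error $\eta$ on each, and round its output to the nearest point $x_i\in X$.
2. **Quantize.** Draw one partition of $X$ as in Definition 1. Teacher $i$ votes for the cell containing $x_i$.
3. **Aggregate.** Release the counts by Fact 1. Output a fixed representative of the cell with the largest released count.

### 4.2 Privacy and Utility Analysis

**Theorem 1.** *For every problem, QuantVote is $(\varepsilon,\delta)$-DP, has error $2\alpha$, and uses*
$$O\!\left(m\!\left(\frac{\alpha}{4A(\alpha)}\right)\frac{\log(2/\delta)}{\varepsilon}\right)$$
*records.*

*Proof.* One record affects one vote, so Fact 1 gives privacy.

Let $x^*\in X$ be within $\eta$ of $P$. A successful teacher has $\rho(x_i,x^*)\le4\eta=\alpha/A(\alpha)$. For large $C$, at least $0.85N$ teachers succeed with probability $0.99$.

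The partition separates at most $0.01N$ successful teachers from $x^*$ in expectation. It separates more than $0.25N$ with probability at most $0.04$. So with probability $0.95$, the cell of $x^*$ receives at least $0.6N$ votes. Every released count has error below $0.1N$, so this cell wins. Its representative is within $\alpha+\eta$ of $P$. ∎

### 4.3 Privacy Implies Quantization

**Theorem 2.** *For every problem and every $\alpha>0$,*
$$n(\alpha)\ \ge\ c\log^*A(6\alpha).$$

*Proof.* Let $M$ be a private learner with error $\alpha$ and $n=n(\alpha)$ records. Put $n'=30n$. Choose $R$ with $\log^*R=O(n)$ so large that Fact 3 forbids solving the interior point problem on $[R]^{n'}$. Set
$$\gamma=\tfrac1{200},\qquad T=10^6,\qquad r=\frac{\alpha}{TR}.$$

Fix a finite $X\subseteq\mathcal P$. A *weighting* is a nonzero symmetric function $q:X^2\to[0,\infty)$ supported on pairs at distance at most $r$. Write $\nu(x)=\sum_{x'}q(x,x')$.

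**Claim.** Every weighting has a set $S$ of diameter at most $6\alpha$ with $q(S,S^c)<\gamma\nu(S)$.

*The claim implies the theorem.* Given a weighting, make such an $S$ a cell, remove its points and all weight touching them, and repeat. When no weight remains, make the remaining points singletons. Each step removes weight at least $\nu(S)$, of which at most $2\gamma\nu(S)$ joins different cells. The resulting partition cuts at most a $2\gamma=0.01$ fraction of the weight.

By the minimax theorem, some distribution over partitions with cells of diameter at most $6\alpha$ cuts each pair at distance at most $r$ with probability at most $0.01$. Hence $A(6\alpha)\le6TR$, and $\log^*A(6\alpha)=O(n)$.

Now suppose the claim fails for $q$. Discard the points with $\nu(x)=0$. The kernel $W(x,x')=q(x,x')/\nu(x)$ is reversible with respect to $\nu$.

*Step 1: a potential for every output.* For a distribution $y$, let $U=\{x\in X:\rho(x,y)\le3\alpha\}$. Suppose $U$ is nonempty, and let $W_U$ be the restriction of $W$ to $U\times U$. Let $\lambda$ be its spectral radius and $f\ge0$ a Perron eigenvector, extended by zero.

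The set $U$ has diameter at most $6\alpha$, so every $S\subseteq U$ has $q(S,S^c)\ge\gamma\nu(S)$. Integrating over the level sets of $f^2$ and applying Cauchy–Schwarz gives Cheeger's estimate
$$\gamma\|f\|_\nu^2\le\tfrac12\sum_{x,x'}q(x,x')\,|f(x)^2-f(x')^2|\le\sqrt{(1-\lambda)(1+\lambda)}\;\|f\|_\nu^2.$$
Thus $\lambda<\lambda_0:=1-\gamma^2/4$. Define
$$w_y=\sum_{j\ge0}\lambda_0^{-j}\,W_U^{\,j}\mathbf 1\quad\text{on }U,\qquad w_y=0\quad\text{off }U.$$
The series converges, and for every $x\in U$,
$$w_y(x)\ge1,\qquad (Ww_y)(x)\le\lambda_0w_y(x).\tag{1}$$

*Step 2: an interior point algorithm.* On input $s\in[R]^{n'}$, proceed as follows.

1. Run the stationary chain $W$ for $TR$ steps, independently of $s$. Let $\pi_t\in X$ be its state at time $tT$.
2. Draw $n$ entries of $s$ with replacement. For each drawn value $t$, sample one record from the distribution $\pi_t$.
3. Run $M$ on these records to obtain $y$.
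4. Return an index $t\in[R]$ that maximizes $w_y(\pi_t)$.

For a fixed trajectory, each drawn entry affects one record, and line 4 is post-processing. By Fact 2 the algorithm is $(1/5,\,1/(50n'^2))$-DP.

*Step 3: correctness.* Let $a=\min s$ and $b=\max s$. Given the trajectory, the records are i.i.d. from $\bar P=\frac1{n'}\sum_i\pi_{s_i}$, which lies in $\mathcal P$ by convexity. The trajectory has diameter at most $TRr=\alpha$, so every $\pi_t$ is within $\alpha$ of $\bar P$. With probability at least $0.9$, therefore, both $\pi_a$ and $\pi_b$ are within $2\alpha$ of $y$.

Condition on values of $y$ and $\pi_a,\dots,\pi_b$ for which this holds. The output $y$ depends on the trajectory only through $\pi_a,\dots,\pi_b$. After time $bT$, the trajectory is thus still the chain $W$ started at $\pi_b$. It moves at most $\alpha$, so it stays in $U$. By (1),
$$\mathbb E\,w_y(\pi_{b+j})\le\lambda_0^{jT}w_y(\pi_b).$$
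Since $\lambda_0^T\le e^{-6}$, Markov's inequality gives
$$\Pr\big[\exists\, t>b:\ w_y(\pi_t)\ge w_y(\pi_b)\big]\le\sum_{j\ge1}e^{-6j}<0.01.$$

By reversibility, the same bound holds for $t<a$ and $w_y(\pi_a)$. The algorithm returns a point of $[a,b]$ with probability at least $0.88$, contradicting the choice of $R$. ∎

**Corollary 1 (Characterization).** *For a family of problems with finite domains and convex classes $\mathcal P$, the following are equivalent.*

1. *The family is dimension-free.*
2. *For every $\alpha$, both $m(\alpha)$ and $A(\alpha)$ are bounded over the family.*
3. *For every $\alpha$, the shard size of QuantVote is bounded over the family.*

*In particular, a family of Euclidean aggregation problems is dimension-free if and only if $A(\alpha)$ is bounded for every $\alpha$.*

*Proof.* The first statement implies the second by $m\le n$ and Theorem 2. The second implies the third because $m$ is monotone. The third implies the first by Theorem 1: for shards of size $m_0$, taking $O(\log(2m_0))$ teachers achieves the required $\delta$. For Euclidean aggregation, the empirical mean gives $m(\alpha)\le\lceil10/\alpha^2\rceil$. ∎

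### 4.4 Discussion: Why Does Top-$k$ Help?

Sparse vectors are dimension-free because each can be encoded, without bias, by one random signed coordinate. We need a robust form of this standard observation, proved in Appendix A.1.

**Lemma 1.** *Let $C_1,\dots,C_b$ be disjoint public subsets of $K$, and let $p\in(0,1)$. Assign to each $x$ in their union a $k$-sparse vector $x'$ of norm at most 1. Suppose that*
$$|\langle x,y\rangle-\langle x',y'\rangle|\le4p\qquad\text{whenever }x,y\text{ lie in the same }C_a.$$
*Then $O(kb^2\log(2/\delta)/(\varepsilon p))$ records suffice to estimate $\mathbb E[x\,\mathbf 1\{x\in\bigcup_aC_a\}]$ within $5\sqrt p$, with probability $0.99$, under $(\varepsilon,\delta)$-DP.*

By Corollary 1, sets of $k$-sparse gradients have agreement numbers bounded in terms of $k$ and $\alpha$. Top-$k$ compression is one way to obtain a bounded agreement number. The next section shows that there are others.

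## 5 Tightness and Separations

The dependence on $A$ in Theorem 1 must be at least polynomial. At small constant accuracy, the cube $\{\pm d^{-1/2}\}^d$ has $A=O(\sqrt d)$ [16] and $n=\tilde\Omega(\sqrt d)$ [3]. We now examine the other end of the range.

### 5.1 The Iterated Logarithm and the Role of Sparsity

**Theorem 3.** *For integers $D,g\ge3$ and $R\ge1$ there is a finite set $K(D,R,g)$ of unit vectors with the following properties. If $\alpha\in(0,1]$ and $g\ge10R\ln(100/\alpha)$, then*

*(a) $n(\alpha)\le\mathrm{poly}(1/\alpha)\cdot\tilde O(\log^*R)$, uniformly in $D$ and $g$;*

*(b) $A(\alpha)\ge\alpha\sqrt{R/2}$.*

*Moreover:*

*(c) If $R=1$, $g\ge10D^2$, and every vector of the set is within $1/10$ of a $k$-sparse vector in one common orthonormal basis, then $k\ge D/338$.*

For fixed $\alpha\le1/6$, parts (a) and (b) give problems with arbitrarily large $A(6\alpha)$ and $n(\alpha)=\tilde O(\log^*A(6\alpha))$. Theorem 2 is therefore essentially tight.

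Parts (a) and (c) show that the family $K(D,1,10D^2)$ is dimension-free and has no uniform sparsity bound. For each $\alpha$, part (a) covers all but finitely many of its members.

**Proof Sketch.** The vectors represent vertices of a graph of large girth, with inner products that decay exponentially in distance. Teachers compute medians of triples of records, which concentrate on a few paths. Voting at a privately chosen scale finds an anchor near each heavy cluster. Relative to an anchor, a cluster is a rooted tree and has a sparse model. The proof is in Appendix A.2.

### 5.2 No Local Characterization

Every finite $K$ can be aggregated to constant error with $\tilde O(\sqrt{\ln|K|})$ records [7]. A set can nearly attain this bound while showing no difficulty on small subsets.

**Theorem 4.** *Fix $\gamma\in(0,1/4)$. For all large $d$ there is a set $K_d$ of unit vectors with $\ln|K_d|\le d\ln d$ such that:*

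*(a) $K_d$ has $n(1/2)>d^{1/2-\gamma}/\ln d$;*

*(b) for every $\alpha\in(0,1]$ and $d\ge d_0(\gamma,\alpha)$, every subset of at most $\exp(d^{c\gamma\alpha^2})$ vectors has $n(\alpha)\le\mathrm{poly}(1/\alpha)$.*

The proof, in Appendix A.3, uses feature vectors of a very slowly decaying kernel.

Call a parameter $\Delta(K,\alpha)$ *local* if there is a function $M$ such that $\Delta(K,\alpha)\ge t$ implies $\Delta(K',\alpha)\ge t$ for some $K'\subseteq K$ with $|K'|\le M(t,\alpha)$. Packing numbers and the ordinary and sequential fat-shattering dimensions are local. By Carathéodory's theorem, so is the largest dimension of a cube of diameter $\alpha$ inside a projection of the convex hull of $K$.

**Corollary 2.** *There is no local parameter $\Delta$ such that a family of Euclidean aggregation problems is dimension-free exactly when $\Delta(\cdot,\alpha)$ is bounded on it for every $\alpha$.*

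*Proof.* Such a $\Delta$ is finite on each single set. By Theorem 4(a), $\Delta(K_d,\alpha)$ is unbounded in $d$ for some $\alpha$. For each $t$, choose $d_t\ge\max\{t,M(t,\alpha)\}$ with $\Delta(K_{d_t},\alpha)\ge t$, and take a witness of size at most $d_t$. These witnesses form a dimension-free family by Theorem 4(b), yet $\Delta(\cdot,\alpha)$ is unbounded on them. ∎

## 6 Related Work

*DP Generative Models.* DataLens [1] combines PATE [2] with gradient compression and motivates our question. For Boolean discriminators, private generation is characterized by Littlestone dimension [9, 10]. The necessity direction uses a $\log^*$ bound for thresholds found inside the class [11]. Our ordered set is instead the time axis of a random walk, so the argument also applies to online learnable classes. Afzali et al. [20] show that learnability in total variation always implies private learnability. Linear discriminators on the ball show that this has no dimension-free analogue for general $\mathcal F$.

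*Geometry of Private Aggregation.* Nikolov, Talwar and Zhang [7] approximate the optimal error within factors polylogarithmic in $|K|$ and the dimension. Such factors cannot distinguish bounded sample complexity from $\sqrt{\ln|K|}$. Błasiok et al. [8] treat concentrated privacy. Lyu and Talwar [19] give geometric fingerprinting bounds, and Gaucher et al. [21] rule out dimension-free estimation with unknown covariance. The hardness argument in Theorem 4 is a tracing attack [24] for coarse averaging, a problem whose hardness was shown by Peter, Tsfadia and Ullman [18].

*Rounding and Replicability.* Theorem 1 combines subsample-and-aggregate [22] with the known use of shared randomness to create agreement [13]. Bun et al. [12] show that private algorithms can be made replicable, but the resulting algorithm may use its sample arbitrarily. Closest to Theorem 2 is the equivalence of Hopkins et al. [14] between replicable mean estimation and tilings of Euclidean space with small surface area. They treat full-dimensional families and obtain polynomial relations. We treat arbitrary gradient sets and discriminators, where Theorem 3 excludes any polynomial relation.

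*Metric Partitions.* Random low-diameter partitions come from metric embedding theory [15, 16] and are related to property A [23]. Their duality with expansion, used in Theorem 2, is standard. The graphs in Theorem 3 are the homology covers of Arzhantseva, Guentner and Špakula [17].

## 7 Conclusion

For convex classes on finite domains, dimension-free private learning is equivalent to dimension-free learning together with quantization that preserves agreement. In this sense compression and voting are universal, although sparsification is not. The characterization is qualitative and does not address running time. Finding a geometric quantity that determines the sample complexity within polynomial factors remains open. By Corollary 2, it cannot be local.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Give different blocks $C_a$ disjoint coordinates, and put $x'=0$ outside the blocks. A record $x$ votes for $(j,\operatorname{sign}x'_j)$ with probability $|x'_j|/\sqrt k$ and otherwise abstains. If $f$ is the vector of vote probabilities, then
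$$\mathbb Ex'_j=\sqrt k\,\big(f(j,+)-f(j,-)\big).$$

The empirical frequencies satisfy $\mathbb E\|\hat f-f\|^2\le1/n$. Release them with error $\tau=C\log(2/\delta)/(\varepsilon n)$, and set released values at most $2\tau$ to zero. Entry $i$ now differs from $\hat f_i$ by at most $\min\{3\tau,\hat f_i\}$. The squared distance to $\hat f$ is therefore at most $3\tau$.

We obtain an estimate of $\mathbb Ex'$ with mean squared error $O(k\tau)$. With the stated sample size, its error is at most $\zeta=\sqrt p/b$ with probability $0.99$. Project it onto the convex hull of the vectors $x'$, and write the projection as $\mathbb E_Qx'$ for a distribution $Q$ on $K$. For $\sigma=Q-P$ and each block,
$$\Big\|\sum_{x\in C_a}\sigma(x)x\Big\|^2\le\zeta^2+4p\Big(\sum_{x\in C_a}|\sigma(x)|\Big)^2.$$
Take square roots and sum over blocks. The output $\mathbb E_Q[x\,\mathbf 1\{x\in\bigcup_aC_a\}]$ has error at most $b\zeta+4\sqrt p=5\sqrt p$. ∎

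### A.2 Proof of Theorem 3

**Construction.** Take a finite connected $D$-regular graph of girth at least $g$, which exists by the Erdős–Sachs theorem. Let $E$ be its edge set, and fix a root.

The vertices of $\Gamma$ are the pairs $(v,w)$, where $w\in\mathbb F_2^E$ records the edge parities of some walk from the root to $v$. Join $(v,w)$ to $(v',w+\mathbf 1_{vv'})$ for every edge $vv'$. Then $\Gamma$ is finite and $D$-regular, with girth at least $g$.

Write $\operatorname{dist}$ for its graph metric, and set $h((v,w),(v',w'))=|w+w'|$, the Hamming weight. Clearly $h\le\operatorname{dist}$. If $h<g$, the edge set $w+w'$ is a forest whose odd-degree vertices are $\{v\}\triangle\{v'\}$. It is thus a path from $v$ to $v'$, possibly empty. Hence $h=\operatorname{dist}$ whenever $h<g$.

Choose $\theta$ with $\cos2\theta=e^{-1/R}$ and define
$$\phi(v,w)=\bigotimes_{e\in E}\big(\cos\theta,\,(-1)^{w_e}\sin\theta\big).$$
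Then $\langle\phi(x),\phi(y)\rangle=e^{-h(x,y)/R}$. Let $K$ be the image of $\phi$, and identify records with vertices.

**Part (b).** Consider the point masses at the vertices. A cell of diameter at most 1 has pairwise inner products at least $1/2$. It lies in a graph ball of radius $R$, so it induces a forest. Any partition into such cells leaves at most a $2/D\le2/3$ fraction of the edges uncut.

Every random partition therefore cuts some edge with probability at least $1/3$. Adjacent vectors are at distance at most $\sqrt{2/R}$, so $\alpha/A(\alpha)<\sqrt{2/R}$.

**Part (c).** Suppose $k<D/338$, and put $\xi=1/(13\sqrt k)$. Let $S_x$ be the support of the sparse approximation of $\phi(x)$. For adjacent $x,y$,
$$\sum_{j\in S_x\cap S_y}|\phi(x)_j\,\phi(y)_j|\ge e^{-1}-0.2>2\xi\sqrt k.$$
Hence some coordinate has magnitude at least $\xi$ in both vectors. Every edge thus lies inside some $V_j=\{x:|\phi(x)_j|\ge\xi\}$.

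If $t$ vectors from $V_j$ have pairwise inner products at most $\xi^2/2$, a signed sum gives $t^2\xi^2\le t+t^2\xi^2/2$. Thus $t\le2/\xi^2<D$. A maximal such collection covers $V_j$ by fewer than $D$ graph balls of radius $\ln D$.

Each component of the union of these balls has diameter at most $D(2\ln D+1)$. Since $g\ge10D^2$, the union induces a forest. Each vertex belongs to at most $\xi^{-2}$ sets $V_j$, so
$$\tfrac D2|\Gamma|\le\sum_j|V_j|\le169k|\Gamma|,$$
a contradiction.

**Part (a).** Set
$$p=(\alpha/100)^2,\qquad r=\lceil R\ln(1/p)\rceil,\qquad\beta=p^6/2304.$$
Since $g>4r$, every ball $B(v,r)$ is an isometrically embedded tree. Call $v$ *heavy* if $P(B(v,r))\ge p$.

A *draw* is the median of three fresh records, meaning the common vertex of their three geodesics. It is undefined if two of the records are more than $2r$ apart or no unique common vertex exists.

*Draws concentrate on a path.* Fix a heavy $v$. Root $B(v,r)$ at $v$, and condition $P$ on this ball. A subtree of mass $u$ contains the median of three samples with probability at most $3u^2$. Summing over the maximal subtrees of mass below $1/6$ gives total probability at most $1/2$.

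The remaining vertices lie on at most six paths from the root. So some path $I\subseteq B(v,r)$ contains a draw with probability at least $p^3/12$.

Order $I$, and let $o$ be a median of the draw conditioned on lying in $I$. Two draws $(Y,Y')$ *straddle* if both lie on $I$ and $Y\le o\le Y'$. This has probability at least $4\beta$.

*Step 1: choose scales.* Let $L$ be the distance between two draws, capped at $2r$, and zero if a draw is undefined. By Fact 4, release its distribution function $\hat F$ with error $\beta/2$. Let $\mathcal T$ consist of the quantiles of $\hat F$ at positive multiples of $\beta$.

For every heavy $v$, some $t\in\mathcal T$ satisfies
$$\Pr[\text{straddle},\,L\le t]\ge\beta,\qquad\Pr[\text{straddle},\,L\ge t]\ge\beta.\tag{2}$$
Indeed, the values satisfying (2) form an interval of probability at least $2\beta$. Its mass under $\hat F$ is at least $\beta$, so it contains one of the quantiles.

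*Step 2: find anchors.* For each $t\in\mathcal T$, form $\lceil16\ln(1/p)\rceil$ committees of teachers. Give each committee an independent uniformly random ordering of the vertices. Each teacher makes three draws $Y_1,Y_2,Y_3$ and votes for the first vertex of
$$J=\{u\text{ on the geodesic from }Y_2\text{ to }Y_3:\ \operatorname{dist}(u,Y_1)\le2t\}.$$
It abstains if this set is undefined or empty.

Fix a heavy $v$ and a scale satisfying (2). With probability at least $\beta$, $Y_1$ lies on $I$ within $t$ of $o$. Independently, with probability at least $\beta$, the pair $(Y_2,Y_3)$ straddles with distance at least $t$.

When both occur, $J$ contains one of the at most two segments of $I$ that start at $o$ and have $\lceil t/2\rceil$ edges. Hence a fixed segment $S$ satisfies, with probability at least $\beta^2/2$,
$$S\subseteq J,\qquad|J|\le4t+1\le8|S|.$$
For each such $J$, its first vertex is the first vertex of $S$ with probability at least $1/8$ over the ordering. So for at least a $1/16$ fraction of orderings, the first vertex of $S$ has vote probability at least $\beta^2/32$.

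This fails for all committees at scale $t$ with probability at most $p$. By Markov's inequality, with probability $0.99$ the heavy vertices for which it fails have mass at most $100p$.

Apply Fact 1 to committees of size $\mathrm{poly}(1/\beta)\log(2/\delta)/\varepsilon$. With probability $0.99$, all released frequencies are within $\beta^2/128$ of the vote probabilities. This uses the bound $\mathbb E\|\hat f-f\|^2\le1/N$ for $N$ votes.

Call a vertex an *anchor* if its released frequency in some committee is at least $\beta^2/64$. There are at most $\mathrm{poly}(1/\alpha)$ anchors. Apart from mass $100p$, every heavy vertex is within $r$ of an anchor.

*Step 3: estimate near the anchors.* Assign each vertex within $r$ of an anchor to the first such anchor $a$, forming blocks $C_a$. Root $B(a,r)$ at $a$, and put $\ell=\lceil pR\rceil$.

The vertices whose depths are multiples of $\ell$ form a coarse tree. In it, $u$ is joined to its ancestor $u^-$ at distance $\ell$ by an edge of length $\ell$. Map each vertex to its nearest coarse ancestor, possibly itself. This changes pairwise distances by at most $4(\ell-1)\le4pR$.

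With $\lambda=e^{-\ell/R}$ and orthonormal vectors $e_u$, define
$$a'=e_a,\qquad u'=\lambda\,(u^-)'+\sqrt{1-\lambda^2}\;e_u.$$
These unit vectors are $O(\ln(1/p)/p)$-sparse. Two of them at coarse distance $s$ have inner product $e^{-s/R}$. Lemma 1 therefore estimates the contribution of the assigned vertices within $5\sqrt p$.

Unassigned heavy vertices contribute norm at most $100p$. For the set $\Lambda$ of unassigned vertices that are not heavy,
$$\big\|\mathbb E[\phi(x)\mathbf 1_\Lambda(x)]\big\|^2\le p+e^{-r/R}\le2p.$$
The total error is below $\alpha$ with probability at least $0.96$.

Each record enters one private subroutine, whose parameters depend only on public randomness and earlier releases. The whole algorithm is thus $(\varepsilon,\delta)$-DP. It uses $\tilde O(\log^*R)\cdot\mathrm{poly}(1/\alpha,1/\varepsilon,\log(1/\delta))$ records, which proves (a). ∎

### A.3 Proof of Theorem 4

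Put $B=d^\gamma$ and $a=1/\ln B$. The kernel
$$\kappa(x,y)=(1+\|x-y\|^2)^{-a}$$
on $\mathbb R^d$ is a Gamma mixture of Gaussian kernels. It therefore has a unit-norm feature map $\phi$. Let $Z$ be a 1-net of the ball of radius $100B$, with $|Z|\le(1+200B)^d$. Set $K_d=\phi(Z)$.

**Part (a).** Suppose a private learner has error $1/2$ with $n\le\sqrt d/(B\ln d)$ records. Let $s=20B$ and $\tau=s^{-2}$. Draw independently
$$\mu\sim N(0,s^2I/d),\qquad z_1,\dots,z_n\sim N(0,I/d).$$
Round each $\mu+z_i$ to $Z$, and give its feature vector to the learner. Choose $y\in Z$ with $\phi(y)$ nearest to the estimated mean.

With probability $1-o(1)$ we have $\|\mu\|\le2s$. For such $\mu$, a rounded record is within 3 of $\mu$ with probability $1-o(1)$. Since $a\to0$, the population mean is within $o(1)$ of $\phi(\mu)$. When the learner succeeds, $\|\phi(y)-\phi(\mu)\|\le1+o(1)$. Then $\kappa(y,\mu)>e^{-2}$, so $\|y-\mu\|<B$.

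Let $\hat\mu=\sum_i(\mu+z_i)/(n+\tau)$. Conditional on the unrounded observations and $y$, the vector $\hat\mu-\mu$ has law $N(0,I/((n+\tau)d))$. Also,
$$\sum_i\langle y-\mu,z_i\rangle=(n+\tau)\|\hat\mu-\mu\|^2+(n+\tau)\langle y-\hat\mu,\hat\mu-\mu\rangle+\tau\langle y-\mu,\mu\rangle.$$

On success, outside an event of probability $o(1)$, the terms behave as follows.

- The first is at least $0.9$.
- The second is a standard Gaussian times a factor of at most $(B+2)\sqrt{2n/d}=o(1)$.
- The third has magnitude at most $2B/s=0.1$.

So with probability at least $0.8$, one of the events
$$E_i=\big\{\|y-\mu\|<B,\ \langle y-\mu,z_i\rangle\ge1/(2n)\big\}$$
occurs.

Now replace record $i$ by an independent copy. The new output is independent of $z_i$ given $\mu$, so the corresponding event has probability at most $\exp(-d/(8n^2B^2))$. Privacy gives
$$0.8\le n\big(e^{1-(\ln d)^2/8}+(100n)^{-2}\big),$$
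which is false for large $d$.

**Part (b).** We use the padded decomposition theorem [15]. For $\Delta>0$ and $T\ge1$, every $M$-point metric space has a random partition into cells of diameter at most $\Delta$ that cuts any given ball of radius $\Delta/T$ with probability at most $C\ln(2M)/T$.

Fix a subset of $Z$ with $M$ points. Set
$$p=(\alpha/100)^2,\qquad k=\lceil1/p\rceil,\qquad T=Ck\ln(2M)/p.$$
For $1\le j<k$, define $\Delta_j$ by $(1+\Delta_j^2)^{-a}=j/k$, and draw a padded partition $\Pi_j$ at scale $\Delta_j$.

Call $x$ *good* if no $\Pi_j$ cuts its ball of radius $\Delta_j/T$. Each point is good with probability at least $1-p$. With probability $0.99$, the other points have mass at most $100p$.

Define the $k$-sparse vector
$$x'=k^{-1/2}\sum_{j<k}e_{(j,\Pi_j(x))}.$$
If $x$ and $y$ share a cell of $\Pi_j$, then $\kappa(x,y)\ge j/k$. Conversely, $\kappa(x,y)\ge T^{2a}j/k$ implies $\|x-y\|\le\Delta_j/T$, so they share a cell when $x$ is good. For good points, therefore,
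$$|\kappa(x,y)-\langle x',y'\rangle|\le1/k+2a\ln T.$$

If $\ln(2M)\le B^{p/2}$ and $d$ is large, then $\ln T\le p\ln B$, and the right side is at most $3p$. This covers $M\le\exp(d^{c\gamma\alpha^2})$ for a small absolute $c$.

Apply Lemma 1 with the good points as the only block. The error is at most $5\sqrt p+100p\le\alpha$, using $\mathrm{poly}(1/\alpha)$ records. ∎
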